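# Stochastic Learning for Discrete Markov Random Fields with Gradient Error Below the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs-sampling approximation of the log-likelihood gradient of a binary pairwise Markov network. Geng et al. (2018) bound its error by a bias term and a sampling term of order $q^{-1/2}$, where $q$ is the number of chains. We run the same chains on pairwise independent random numbers and prove a verifiable bound of order $q^{-1/2-\kappa}$, with an absolute constant for each coordinate. The gain $\kappa$ is positive whenever their bias bound tends to zero. It depends on neither the dimension nor the degree under a fractional-power form of Dobrushin's condition. On graphs of degree $\Delta$ it has order $1/\log\Delta$, which is optimal for this scheme. For weak interactions the rate approaches $1/q$.

## 1 INTRODUCTION

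Learning a sparse Markov random field (MRF) by $l_1$-regularized maximum likelihood requires moments that are intractable in general. Stochastic proximal gradient (SPG) estimates them from $q$ Gibbs chains of $\tau$ sweeps each. Geng et al. (2018) gave bounds on the resulting error that can be evaluated during learning. The dependence of such errors on $\tau$ is now understood well beyond their setting (see, e.g., Blanca and Rafid, 2026). However, the bias decays geometrically in $\tau$, so at high accuracy the cost is governed by the sampling term $q^{-1/2}$.

Two lines of work address that term. The first changes the numbers that drive the chain. It includes quasi-Monte Carlo for Markov chains (L'Ecuyer et al., 2008; Chen et al., 2011; Du and He, 2024) and herded Gibbs sampling (Bornn et al., 2013). To our knowledge, it gives no dimension-free exponent above $1/2$ for the Gibbs sampler of an MRF.

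The second line replaces the chains by estimators built on self-avoiding-walk trees or perfect marginal samplers (Anand et al., 2025; Chen et al., 2026). For hard-core and Ising models it now reaches the uniqueness threshold (arXiv:2612.19537; arXiv:2612.31093), which lies beyond our regime. The gains in the exponent that we know of there are for bounded degree, and vanish as the degree grows.

We show that the Gibbs chains themselves beat the Monte Carlo rate once their random numbers are coupled by bitwise addition. The law of each chain is unchanged, and no degree bound is needed. Section 4 gives the bounds and their limits, and Section 5 sketches the proof. Section 6 derives a finite-sample descent rule for SPG. The explicit gains are numerically small, so our contribution concerns the rate rather than practical speed.

## 2 BACKGROUND

### 2.1 $l_1$-Regularized Discrete MRF

A binary pairwise Markov network (BPMN) is a distribution
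$$\mathrm P_\theta(x)\propto\exp\Big(\sum_{i\le j}\theta_{ij}x_ix_j\Big),\qquad x\in\{0,1\}^p.$$
Its $m=p(p+1)/2$ *features* are the functions $\psi(x)=x_ix_j$, $i\le j$, collected in a vector $\boldsymbol\psi$. For $i\ne j$ put $\xi_{ij}=\theta_{\min\{i,j\},\max\{i,j\}}$, and put $\xi_{ii}=0$. Sites with $\xi_{ij}\neq0$ are *neighbors*, and $\Delta\ge2$ bounds the number of neighbors of a site.

The objective is $g(\theta)=f(\theta)+\lambda\|\theta\|_1$, where $f$ is the average negative log-likelihood of a dataset $\mathbb X$. We have $\nabla f(\theta)=\mathbb E_\theta\boldsymbol\psi-\mathbb E_{\mathbb X}\boldsymbol\psi$.

### 2.2 Stochastic Proximal Gradient

Let $\sigma(h)=1/(1+e^{-h})$ and $h_i(x)=\theta_{ii}+\sum_j\xi_{ij}x_j$. An *update* of site $i$ sets $x_i=1$ with probability $\sigma(h_i(x))$, and $x_i=0$ otherwise. A *sweep* updates $1,\dots,p$ in order. Gibbs-$\tau$ performs $\tau$ sweeps from a fixed state $\tilde x_0$ and returns $\tilde x_\tau$.

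SPG replaces $\mathbb E_\theta\boldsymbol\psi$ by an estimate computed from such chains. Let $\delta(\theta)$ be the error of the estimate. With $\mathcal S$ denoting soft thresholding, one step is
$$\theta^+=\mathcal S_{\alpha\lambda}\big(\theta-\alpha(\nabla f(\theta)+\delta(\theta))\big),\qquad G_\alpha(\theta)=(\theta-\theta^+)/\alpha .$$

## 3 MOTIVATION

### 3.1 Setup and Assumptions

We assume $\alpha\le1/L$, where $L$ is a Lipschitz constant of $\nabla f$. By Theorem 1 of Geng et al. (2018),
$$\|\delta(\theta)\|_2<\tfrac12\|G_\alpha(\theta)\|_2\quad\Longrightarrow\quad g(\theta^+)<g(\theta).\tag{1}$$

We use their influence matrix $\mathbf U$, with zero diagonal. For $i\neq j$, its entry $U_{ij}$ is the maximum of $|\sigma(h+\xi_{ij})-\sigma(h)|$ over
$$\theta_{ii}+\sum_{k\ne j}\min\{\xi_{ik},0\}\le h\le\theta_{ii}+\sum_{k\ne j}\max\{\xi_{ik},0\}.$$
Flipping $x_j$ changes $\sigma(h_i(x))$ by at most $U_{ij}$, and $U_{ij}\le|\xi_{ij}|/4$.

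Let $\mathbf B=\mathbf B_p\cdots\mathbf B_1$, where $\mathbf B_i$ is the identity with row $i$ taken from $\mathbf U$. Let $\mathscr G$ denote the sum of the entries of a matrix.

### 3.2 The Monte Carlo Barrier

Theorem 3 of Geng et al. bounds $\|\mathbb E\delta(\theta)\|_2$ by $2\sqrt m\,\mathscr G(\mathbf B^\tau)$. For $q\ge\log(m/\beta)$ independent chains, their Theorem 4 gives, with probability at least $1-\beta$,
$$\|\delta(\theta)\|_2\le2\sqrt m\,\mathscr G(\mathbf B^\tau)+O\Big(\sqrt m\,\Big(\frac{\log(2m/\beta)}q\Big)^{1/2}\Big).\tag{2}$$
The order $1/q$ mentioned after their theorem is that of the squared error. By the central limit theorem, no analysis of the average of independent chains can improve the exponent in (2). We therefore make the chains dependent.

## 4 MAIN RESULTS

### 4.1 Coupled Chains

An *update rule* is a function $X_i(x,u)\in\{0,1\}$, not depending on $x_i$, that equals $1$ with probability $\sigma(h_i(x))$ for uniform $u\in[0,1)$. As usual, an operation on a uniform number has unit cost. We use two rules.

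**Threshold rule.** This is the standard implementation, $X_i(x,u)=\mathbb 1\{u<\sigma(h_i(x))\}$.

**Clause rule.** Let $W_i=\sum_j|\xi_{ij}|$ and $h^+=\max_xh_i(x)$. We may assume $h^+\le W_i/2$; otherwise we apply the rule to $-h_i$ and complement its output. Call a neighbor $j$ *satisfied* if $x_j$ has the value that maximizes $h_i$. Put $\pi=\sigma(h^+)$.

1. Draw $k\ge0$ with probability $(1-\pi)\pi^k$.
2. Draw sets $R_1,\dots,R_k$, each containing each neighbor $j$ independently with probability $p_j=1-e^{-|\xi_{ij}|}$.
3. Output $1$ if and only if some $R_l$ contains only satisfied neighbors.

A set passes the last test with probability $e^{h_i(x)-h^+}$. So the output is $0$ with probability
$$\frac{1-\pi}{1-\pi+\pi e^{h_i(x)-h^+}}=1-\sigma(h_i(x)),$$
as required. All coin tosses are read from one number $u$, by splitting the current interval in proportion to the probabilities. Each outcome $\omega=(R_1,\dots,R_k)$ thus occupies an interval $I_\omega$ whose length is its probability. The expected cost is $O(e^{W_i/2})$ times that of a standard update. This rule is a rejection sampler of the kind used by Gonçalves et al. (2017) and Liu et al. (2026).

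**Coupling.** One chain consumes a vector of $p\tau$ uniform numbers. Let $q=2^b$, draw independent uniform vectors $\mathbf u_0,\dots,\mathbf u_b$, and drive chain $a\in\{0,1\}^b$ by
$$\mathbf u_0\oplus a_1\mathbf u_1\oplus\cdots\oplus a_b\mathbf u_b,\tag{3}$$
where $\oplus$ adds binary digits modulo 2. In Gray-code order this takes one such addition per update per chain. We call these $q$ chains a *group*.

Each chain in a group is an exact Gibbs-$\tau$ chain, and any two are independent. Write $\bar\psi$ for the group average of a feature. Write $\mathrm{sd}_\psi$ for its conditional standard deviation given $\mathbf u_1,\dots,\mathbf u_b$.

### 4.2 A Moment Bound

**Definition 1.** A *certificate* for $\theta$ is an integer $w\ge2$, a number $\varepsilon\in(0,1)$ and a vector $v\in[1,V]^p$ such that, with $s=1-1/w$,
$$\sum_jU_{ij}^{\,s}v_j\le(1-\varepsilon)v_i\qquad\text{for all }i.\tag{4}$$
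Its *width* is $W=\max\{1,\ \max_i\sum_j\max\{|\xi_{ij}|,|\xi_{ij}|^{s^2}\}\}$.

Checking (4) takes one matrix-vector product. A certificate exists whenever $\mathbf U$ has spectral radius below 1. Indeed, for large $w$ and small $\varepsilon$, the matrix $\mathbf U_s=(U_{ij}^s)$ has spectral radius below $1-\varepsilon$, and we can take
$$v=\sum_{k\ge0}(1-\varepsilon)^{-k}\mathbf U_s^k\mathbf 1.\tag{5}$$
This covers the condition $\|\mathbf U\|_2<1$ of Geng et al. Since $\mathbf B$ is the Gauss–Seidel matrix of $\mathbf U$, the Stein–Rosenberg theorem (Varga, 2000) shows that it covers every $\theta$ with $\mathscr G(\mathbf B^\tau)\to0$.

**Theorem 1.** Let $\theta$ have a certificate. Put $r=2-\frac{2}{wn}$, where
$$n=\begin{cases}\lceil81\,\Delta V/\varepsilon^2\rceil&\text{for the threshold rule},\\ \lceil5\cdot10^9\,W^3e^{5W/2}V^2/\varepsilon^2\rceil&\text{for the clause rule}.\end{cases}$$
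Then for every feature $\psi$ and all $\tau$, $\tilde x_0$ and $q=2^b$,
$$\mathbb E|\bar\psi-\mathbb E\bar\psi|^r\le\mathbb E\,\mathrm{sd}_\psi^{\,r}\le\frac2q .$$

The error is therefore of order $q^{-1/r}$, and $1/r\ge\frac12+\kappa$ with $\kappa=1/(2wn)$. Neither $p$ nor $\tau$ appears, and for the clause rule neither does $\Delta$.

By pairwise independence, $\bar\psi$ has exactly the same variance as for independent chains. The theorem shows that this variance comes from rare draws of $\mathbf u_1,\dots,\mathbf u_b$.

### 4.3 A Non-Asymptotic Bound

Define
$$\mathrm{bias}_\tau=\sqrt{2p}\,\|\mathbf B^\tau\mathbf 1\|_2\ \le\ 2\sqrt m\,\mathscr G(\mathbf B^\tau).$$

**Theorem 2.** In the setting of Theorem 1, let $\beta\in(0,1)$. Each of the following holds with probability at least $1-\beta$.

(a) For the average of one group,
$$\|\delta(\theta)\|_2\le\mathrm{bias}_\tau+\Big(\frac{2m}{\beta q}\Big)^{1/r}.$$

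(b) For the coordinatewise median of $K$ independent group averages, with $K\ge2\log_2(m/\beta)$ odd,
$$\|\delta(\theta)\|_2\le\mathrm{bias}_\tau+\sqrt m\,\Big(\frac{16}q\Big)^{1/r}.$$

With $N=Kq$ chains in total and $K$ minimal, the last term is $O\big(\sqrt m\,(\log(2m/\beta)/N)^{1/r}\big)$. Thus (b) is (2) with the exponent $1/2$ raised to $1/r$. The bound can be evaluated before any sampling.

### 4.4 Tightness of the Exponent

For weak interactions the exponent approaches 1.

**Theorem 3.** Let $\gamma\in(0,1/2]$ and $r=1/(1-\gamma)$. Suppose $\sum_j|\xi_{ij}|^\gamma\le\gamma^3/400$ for all $i$. Under the clause rule, for every feature and all $\tau$, $\tilde x_0$ and $q=2^b$,
$$\big(\mathbb E|\bar\psi-\mathbb E\bar\psi|^r\big)^{1/r}\le784\,\gamma^{-4}q^{-1+\gamma}.$$

No coupling of the chains achieves an exponent above 1. An average of $q=2^b$ bits differs from $1/3$ by at least $1/(3q)$.

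The next result shows which dependencies in Theorem 1 are necessary.

**Theorem 4.** Fix either rule, and let $\tau=1$ and $\tilde x_0=0$.

(a) For each integer $d\ge2$ there is $c_d>0$ with the following property. For every $q=2^b$, some BPMN with $\Delta=d+1$ has a certificate with $\varepsilon=1/8$, $V=1$, $W\le4$ and $w=\lceil8\ln2d\rceil$, and has a feature with
$$\mathrm P\big(\mathrm{sd}_\psi\ge c_d\,q^{-1/2-1/\ln d}\big)\ge1/2 .$$

(b) There is $c_0>0$ such that, for every $q=2^b$, some BPMN with $\Delta=65$ and $\|\mathbf U\|_2\le1/2$ has a feature with $\mathrm P(\mathrm{sd}_\psi\ge c_0q^{-1/2})\ge1/2$.

By (a), the gain of order $1/w$ in our bound on $\mathrm{sd}_\psi$ for the clause rule is optimal up to a constant factor. By (b), $V$ cannot be dropped: the spectral norm alone gives no dimension-free gain for the coupling (3).

## 5 PROOF SKETCH OF MAIN RESULTS

We outline the proof of Theorem 1 here; the Supplements contain all proofs in full. View $\psi(\tilde x_\tau)$ as a function of the binary digits of its $p\tau$ inputs. A *character* $\chi$ is the parity, with values $\pm1$, of a finite set of digits. The characters form an orthonormal basis, and we write $\hat H(\chi)=\mathbb E[H\chi]$.

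### 5.1 Bounding the Error by Fourier Coefficients

**Lemma 1.** Let $\bar H$ be the average of a bounded function $H$ over the points (3). Its conditional mean given $\mathbf u_1,\dots,\mathbf u_b$ is $\mathbb EH$, and its conditional variance is
$$\mathrm{sd}^2=\sum_{\chi\ne1}\hat H(\chi)^2\,Y_\chi,$$
where the $Y_\chi$ are pairwise independent Bernoulli$(1/q)$ variables. For $1\le r\le2$,
$$\mathbb E|\bar H-\mathbb EH|^r\le\mathbb E\,\mathrm{sd}^r\le\frac1q\sum_{\chi\ne1}|\hat H(\chi)|^r.$$

This step is known. The points (3) form a random digital net, and the use of medians to capture the typical accuracy of such nets is due to Pan and Owen (2023) and Goda et al. (2024). Pan (2025) obtains dimension-free rates by assuming low effective dimension of the integrand. Our task is to prove a summability property for the output of a Gibbs chain.

### 5.2 Bounding Fourier Coefficients by Influences

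Cut the digits of each input into consecutive *words* of $w$ digits. For a word $l$, let $D_l=\mathrm{Id}-\mathbb E_l$, where $\mathbb E_l$ averages over that word. For a finite set $S$ of words, let $D_S=\prod_{l\in S}D_l$. From now on, $s=1-1/w$ and $c=1/(n-1)$.

**Lemma 2.** Let $w,n\ge2$ be integers and let $F$ take values $\pm1$. If
$$\sum_Sc^{|S|}\|D_SF\|_1^{\,s}\le2,\tag{6}$$
then $\sum_\chi|\hat F(\chi)|^{2-2/(wn)}\le4$.

Gopalan et al. (2016) and Han (2023) bound the Shannon entropy of the Fourier spectrum through sensitivity and first-order influences. A polynomial gain needs a Rényi entropy of order below 1, which Lemma 2 controls through influences of all orders.

### 5.3 Bounding the Influences

Write $x^{A\to e}$ for $x$ with the coordinates in $A$ set to $e$. Let $\partial_j\phi(x)=\phi(x^{j\to1})-\phi(x^{j\to0})$, $\partial_A=\prod_{j\in A}\partial_j$ and $z^A=\prod_{j\in A}z_j$. For a set $B$ of sites and a finite set $J$ of words of $u$, define
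$$\Gamma_i(B,J)=\max_x\|\partial_BD_JX_i(x,\cdot)\|_1,\qquad\Lambda_i(z)=\sum_{(B,J)\ne(\emptyset,\emptyset)}z^Bc^{|J|}\,\Gamma_i(B,J)^s .$$

**Lemma 3.** Suppose $z\in(0,1/5]^p$ satisfies $\Lambda_i(z)\le z_i$ for all $i$. Then $F=2\psi(\tilde x_\tau)-1$ satisfies (6) for every feature and all $\tau$ and $\tilde x_0$.

This extends the oscillation argument of Dobrushin (1968) to mixed differences of all orders, in both the state and the random numbers.

**Lemma 4.** If $\theta$ has a certificate and $n$ is as in Theorem 1, then such a $z$ exists.

The reason is that $\Lambda_i(z)$ is at most $\sum_jU_{ij}^sz_j$ plus terms quadratic in $z$ or linear in $c$. The slack in (4) absorbs those terms.

## 6 STRUCTURE LEARNING

### 6.1 A Finite-Sample Criterion

The TAY criterion of Geng et al. guarantees descent in the limit $q\to\infty$. Its finite-sample counterpart, based on (2), needs a number of chains quadratic in the inverse accuracy. Theorem 2 lowers that power to $r$.

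Let the current iterate $\theta$ have a certificate. For $\ell=0,1,\dots$, put $t_\ell=2^{-\ell}\sqrt m$ and $\beta_\ell=\beta/((\ell+1)(\ell+2))$, and proceed as follows.

1. Choose the least $\tau$, $q$ and $K$ for which Theorem 2(b) applies at level $\beta_\ell$ and both terms of its bound are at most $t_\ell/2$.
2. Compute $G_\alpha(\theta)$ from fresh chains. Accept the step if $t_\ell<\frac12\|G_\alpha(\theta)\|_2$.

**Theorem 5.** Let $G^*\ne0$ be the value of $G_\alpha(\theta)$ for the exact gradient, and let $M=2+6\sqrt m/\|G^*\|_2$. With probability at least $1-\beta$, the procedure accepts a step with $g(\theta^+)<g(\theta)$ after running
$$O\big(M^r\log(2m\log_2M/\beta)\big)$$
chains in total. The implied constant is absolute.

### 6.2 Generalizations

The proof of Theorem 1 does not use the order of the updates, so it covers every deterministic scan. For the threshold rule it uses only the degree and the fact that $\mathbf U$ bounds the Dobrushin influences. It therefore also covers binary MRFs with higher-order interactions, whose features are monomials on cliques (see A.4).

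## 7 EXAMPLES

We report no experiments. Instead we evaluate the certificate on three families.

**Bounded degree.** Suppose $\sum_jU_{ij}\le1-\varepsilon_0$ and $\sum_j|\xi_{ij}|\le W_0$ for all $i$, with $W_0\ge1$. Take $w=\lceil4\ln(e\Delta)/\varepsilon_0\rceil$. Hölder's inequality gives
$$\sum_jU_{ij}^s\le\Delta^{1/w}(1-\varepsilon_0)^s\le e^{-\varepsilon_0/2}\le1-\varepsilon_0/3$$
and $W\le3W_0$. So $\kappa=\Omega(\varepsilon_0^3/(\Delta\ln\Delta))$ for the threshold rule, and $\kappa=\Omega_{W_0}(\varepsilon_0^3/\ln\Delta)$ for the clause rule.

**Lattices.** Suppose the graph is a subgraph of $\mathbb Z^d$ and $\|\mathbf U\|_2\le\rho<1$. For $w$ large in terms of $\rho$ and $d$, we have $\|\mathbf U_s\|_2\le\rho'=(1+\rho)/2$. Hence $(\mathbf U_s^k\mathbf 1)_i\le\rho'^k(2k+1)^{d/2}$. By (5), the gain depends only on $\rho$ and $d$.

**Long-range interactions.** Suppose $|\xi_{ij}|\le C|i-j|^{-a}$, with $a>1$ and $C\sum_{k\ge1}k^{-a}<2$. The signs and the $\theta_{ii}$ are arbitrary. For $w$ large in terms of $a$ and $C$, (4) holds with $v=\mathbf 1$, and $\varepsilon$ and $W$ are controlled by $a$ and $C$. The clause rule then has a gain independent of $p$, although the graph may be complete.

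## 8 CONCLUSION

The exponent $1/2$ in the gradient bound for SPG comes from the independence of the chains. Coupling their random numbers raises it wherever the bias bound of Geng et al. tends to zero, and the resulting bound remains verifiable. Sharper constants, and an extension beyond Dobrushin-type conditions, remain open.

# Supplements

## A Proofs

### A.1 Proof of Lemma 1

Fix $\mathbf u_1,\dots,\mathbf u_b$. Characters are multiplicative under $\oplus$, so as an $L^2$ function of $\mathbf u_0$,
$$\bar H=\sum_\chi\hat H(\chi)\,Y_\chi\,\chi(\mathbf u_0),\qquad Y_\chi=\prod_{l=1}^b\frac{1+\chi(\mathbf u_l)}2 .$$
Orthonormality gives the conditional mean and variance. Two distinct nonconstant characters of a uniform input are independent fair signs, which gives the law of the $Y_\chi$.

The first inequality is Jensen's inequality, applied conditionally. The second follows from subadditivity of $t\mapsto t^{r/2}$. ∎

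### A.2 Proof of Lemma 2

The *support* of a character is the set of words it involves. Let $\mu(S)$ be the sum of $\hat F(\chi)^2$ over the characters with support $S$. Then $\mu$ is a probability distribution. The operator $D_S$ is the orthogonal projection onto the characters whose support contains $S$, so
$$\mathrm{Inf}(S):=\sum_{S'\supseteq S}\mu(S')=\langle F,D_SF\rangle\le\|D_SF\|_1 .$$
Hence $\sum_Sc^{|S|}\mathrm{Inf}(S)^s\le2$.

Let $\sum^*$ run over ordered tuples $(S_1,\dots,S_n)$ of disjoint, possibly empty, sets whose union $S$ has $\mu(S)>0$. For such a tuple put $\Pi=\prod_l\mathrm{Inf}(S_l)>0$. Dropping the disjointness gives
$$\sum\nolimits^*c^{|S|}\Pi^s\le2^n.\tag{7}$$

By the AM–GM inequality, $\Pi^{-(1-s)/n}\le\frac1n\sum_l\mathrm{Inf}(S_l)^{s-1}$. Given $S_1\subseteq S$, there are $(n-1)^{|S\setminus S_1|}=c^{-|S\setminus S_1|}$ ways to complete the tuple. By symmetry,
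$$\sum\nolimits^*c^{|S|}\mu(S)\Pi^{-(1-s)/n}\le\sum_{S:\,\mu(S)>0}\mu(S)\sum_{S_1\subseteq S}c^{|S_1|}\mathrm{Inf}(S_1)^{s-1}=\sum_{S_1}c^{|S_1|}\mathrm{Inf}(S_1)^s\le2.\tag{8}$$

Put $\eta=(1-s)/(1-s+sn)$, so that $\eta s=(1-\eta)(1-s)/n$. Apply Hölder's inequality to (7) and (8) with weights $\eta$ and $1-\eta$. The powers of $\Pi$ cancel. Each $S$ arises from $n^{|S|}$ tuples, and $nc=1+c$. Therefore
$$\sum_S(1+c)^{|S|}\mu(S)^{1-\eta}\le2^{\,n\eta+1-\eta}=2^{\,n/(1-s+sn)}\le2^{1/s}\le4 .$$

Finally, let $\eta'=1/(wn)\le\eta$. At most $2^{w|S|}$ characters have support $S$. By concavity,
$$\sum_{\chi\text{ with support }S}|\hat F(\chi)|^{2(1-\eta')}\le2^{|S|/n}\mu(S)^{1-\eta'}\le(1+c)^{|S|}\mu(S)^{1-\eta},$$
where we used $2^{1/n}\le1+1/n$. Summing over $S$ completes the proof. ∎

### A.3 Proof of Lemma 3

Number the updates $1,\dots,T=p\tau$. Let $\phi_t$ be the final value of $2\psi-1$, as a function of the state $x$ after update $t$ and of the inputs of the later updates. Define
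$$[\phi]_{A,S}=\max_x\|\partial_AD_S\phi(x,\cdot)\|_1,\qquad\Psi(\phi)=\sum_{A,S}z^Ac^{|S|}[\phi]_{A,S}^{\,s}.$$
The function $\phi_T=2\psi-1$ involves at most two sites and no inputs, so
$$\Psi(\phi_T)\le1+2\big((6/5)^2-1\big)\le2.\tag{9}$$
Also $F=\phi_0(\tilde x_0,\cdot)$, so the left side of (6) is at most $\Psi(\phi_0)$. It suffices to prove $\Psi(\phi_{t-1})\le\Psi(\phi_t)$.

Let update $t$ act on site $i$ with input $u$. Then
$$\phi_{t-1}(x)=\phi_t(x^{i\to0})+X_i(x,u)\,\partial_i\phi_t(x).$$
This does not depend on $x_i$, so the terms of $\Psi(\phi_{t-1})$ with $i\in A$ vanish. For $i\notin A$, the discrete product rule gives
$$\partial_A\phi_{t-1}(x)=\partial_A\phi_t(x^{i\to0})+\sum_{B\subseteq A}(\partial_BX_i)(x^{A\to0},u)\;(\partial_{(A\setminus B)\cup\{i\}}\phi_t)(x^{B\to1}).\tag{10}$$

Apply $D_JD_S$, where $J$ consists of words of $u$ and $S$ of words of later inputs. Each summand is a function of $u$ times a function of the later inputs, so its $L^1$ norm factorizes.

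If $J\neq\emptyset$, the first term of (10) is annihilated. If $J=\emptyset$, we combine the first term with the summand $B=\emptyset$. Their sum is $\partial_AD_S\phi_t(x^{i\to e})$ with $e=X_i(x^{A\to0},u)$. Since $u$ is independent of the later inputs, its $L^1$ norm is at most $[\phi_t]_{A,S}$. In both cases,
$$[\phi_{t-1}]_{A,S\cup J}\le\mathbb 1\{J=\emptyset\}[\phi_t]_{A,S}+\sum_{\substack{B\subseteq A\\(B,J)\ne(\emptyset,\emptyset)}}\Gamma_i(B,J)\,[\phi_t]_{(A\setminus B)\cup\{i\},S}.$$

Raise this to the power $s$, use subadditivity, and sum with weights $z^Ac^{|S|+|J|}$. In the second part, rename $A\setminus B$ as $A$. We obtain
$$\Psi(\phi_{t-1})\le\sum_{A\not\ni i,\,S}z^Ac^{|S|}\Big([\phi_t]_{A,S}^{\,s}+\Lambda_i(z)\,[\phi_t]_{A\cup\{i\},S}^{\,s}\Big)\le\Psi(\phi_t),$$
because $\Lambda_i(z)\le z_i$. ∎

### A.4 Proof of Lemma 4

We start with three facts. Number the words of $u$ as $1,2,\dots$.

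First, both rules are monotone in each $x_j$, in a direction that does not depend on $u$. Hence
$$\Gamma_i(\{j\},\emptyset)=\max_x|\partial_j\sigma(h_i(x))|\le U_{ij}.\tag{11}$$

Second, for an interval $I$ and $J\ne\emptyset$,
$$\|D_J\mathbb 1_I\|_1\le2^{|J|}\min\big\{|I|,\ 2\cdot2^{-w(\max J-1)}\big\}.\tag{12}$$
To see this, let $I'$ be the union of the dyadic cells of length $2^{-w(\max J-1)}$ contained in $I$. Then $D_J\mathbb 1_{I'}=0$, and $|I\setminus I'|$ is at most the minimum in (12). Each $D_l$ has norm at most 2 on $L^1$.

Third, if $\varrho>0$ and $(1+2c)\varrho<1$, grouping by $\max J$ gives
$$\sum_{J\ne\emptyset}(2c)^{|J|}\varrho^{\max J-1}=\frac{2c}{1-(1+2c)\varrho}.\tag{13}$$

**Threshold rule.** Take $z=\zeta v$ with $\zeta=\varepsilon/(4\Delta V)$. Then $z_j\le1/(4\Delta)\le1/8$. Only sets $B$ of neighbors of $i$ contribute, and over these $\sum_B2^{|B|}z^B\le e^{\varepsilon/2}$.

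By (11), $\Gamma_i(B,\emptyset)\le2^{|B|-1}U_{ij}$ for any $j\in B$. By (12) and $ws\ge1$, for $J\ne\emptyset$,
$$\Gamma_i(B,J)^s\le2^{|B|+|J|+1}\,2^{-(\max J-1)}.$$
Our choice of $n$ gives $c\le\varepsilon\zeta/20\le1/10$. So the sum (13) with $\varrho=1/2$ is at most $5c$, and
$$\Lambda_i(z)\le e^{\varepsilon/2}\Big(\sum_jU_{ij}^sz_j+10c\Big)\le e^{\varepsilon/2}(1-\varepsilon/2)z_i\le z_i .$$
For the extension in Section 6.2, a monomial on at most $\Delta+1$ sites gives $\Psi(\phi_T)\le1+2(e^{3/8}-1)\le2$ in place of (9).

**Clause rule.** Put
$$y=e^{-W/2},\qquad\nu=\frac y{8W},\qquad t=\frac\nu w,\qquad Z=\frac y{64W},\qquad C=\frac{33}y .$$
Let $R(\omega)=\bigcup_lR_l$ and
$$Q(B)=\sum_{\omega:\,B\subseteq R(\omega)}|I_\omega|^{1-t}.$$
On $I_\omega$, the function $\partial_BX_i(x,\cdot)$ is a constant of modulus at most $2^{|B|}$. It vanishes unless $B\subseteq R(\omega)$. Using (12) and $\min\{a,a'\}\le a^{1-t}a'^{\,t}$, we get, for $J\neq\emptyset$,
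$$\Gamma_i(B,\emptyset)\le2^{|B|}Q(B),\qquad\Gamma_i(B,J)\le2^{|B|+|J|+1}\,2^{-\nu(\max J-1)}Q(B).\tag{14}$$

To bound $Q$, let $m_j=p_j^{1-t}+(1-p_j)^{1-t}\ge1$. Convexity in the exponent gives $p_j^{1-t}\le(1-\nu)p_j+\nu p_j^s$. Bernoulli's inequality gives $(1-p_j)^{1-t}\le1-(1-t)p_j$. Thus $m_j\le1+\nu p_j^s$. Since $p_j\le\min\{1,|\xi_{ij}|\}$, we have $\sum_jp_j^s\le\sum_jp_j^{s^2}\le W$, and so $\prod_jm_j\le e^{y/8}$. Also $\pi\le1/(1+y)\le e^{-y/2}$, so $\pi^{1-t}\le e^{-y/4}$.

For a fixed number $k$ of sets, the sum defining $Q(B)$ factorizes over the neighbors. A neighbor outside $B$ contributes $m_j^k$. A neighbor in $B$ contributes
$$m_j^k-(1-p_j)^{(1-t)k}\le k\,p_j^{\,s}\,m_j^k .$$
Therefore
$$Q(B)\le\sum_{k\ge0}e^{-yk/8}\prod_{j\in B}(kp_j^s),\qquad Q(B)^s\le\sum_{k\ge0}e^{-yk/16}\prod_{j\in B}(kp_j^{s^2}),$$
and
$$\sum_B(2Z)^{|B|}Q(B)^s\le\sum_{k\ge0}e^{-yk/16+2ZWk}=\sum_{k\ge0}e^{-yk/32}\le C.\tag{15}$$

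Take $z=\zeta v$ with $\zeta=\varepsilon Z^2/(2CV^2)$, so that $z_j\le\zeta V\le Z\le1/5$. Since $128\cdot33^2\cdot64^2\cdot8<4.6\cdot10^9$, our choice of $n$ gives $c\le\varepsilon\zeta\nu/(64C)$. We split $\Lambda_i(z)$ into three parts.

- The terms with $|B|=1$ and $J=\emptyset$ total at most $(1-\varepsilon)z_i$, by (11) and (4).
- The terms with $|B|\ge2$ and $J=\emptyset$ total at most $(\zeta V/Z)^2C=\varepsilon\zeta/2$, by (14) and (15).
- For $J\neq\emptyset$, apply (13) with $\varrho=2^{-\nu/2}\le1-\nu/4$. As $2c\le\nu/8$, that sum is at most $16c/\nu$. By (14) and (15), these terms total at most $32Cc/\nu\le\varepsilon\zeta/2$.

Since $\zeta\le z_i$, we conclude that $\Lambda_i(z)\le z_i$. ∎

### A.5 Proof of Theorem 1

By Lemmas 4, 3 and 2, the function $F=2\psi(\tilde x_\tau)-1$ satisfies $\sum_\chi|\hat F(\chi)|^r\le4$. For $H=\psi(\tilde x_\tau)$ this gives $\sum_{\chi\ne1}|\hat H(\chi)|^r\le4/2^r\le2$. Now apply Lemma 1. ∎

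### A.6 Proof of Theorem 2

The bias depends only on the law of one chain. We bound it by the standard coupling argument, as in Mitliagkas and Mackey (2017). Run the chain alongside a stationary one, using the threshold rule with shared inputs. If $e$ is the vector of disagreement probabilities, then after an update of $i$ it is at most $\mathbf B_ie$ entrywise. At the end, therefore, $e\le\mathbf B^\tau\mathbf 1$.

The feature $x_i$ has bias at most $e_i$, and $x_ix_j$ has bias at most $e_i+e_j$. The squares of these bounds sum to at most $2p\|e\|_2^2$. So the bias vector has norm at most $\mathrm{bias}_\tau$.

(a) Since $r\le2$, Theorem 1 gives
$$\mathbb E\|\delta-\mathbb E\delta\|_2^r\le\sum_\psi\mathbb E|\bar\psi-\mathbb E\bar\psi|^r\le2m/q.$$
Apply Markov's inequality.

(b) By Markov's inequality, one group average deviates from its mean by more than $(16/q)^{1/r}$ with probability at most $1/8$. The median does so only if at least $K/2$ groups do. This has probability at most $2^K8^{-K/2}\le\beta/m$. Take a union bound over the features. ∎

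### A.7 Proof of Theorem 3

Write $\|H\|_*=(\sum_\chi|\hat H(\chi)|^r)^{1/r}$. This norm is multiplicative on products of functions of disjoint inputs.

The indicator of a dyadic interval of length $2^{-l}$ has $2^l$ nonzero coefficients, each of modulus $2^{-l}$. Its norm is thus $2^{-l\gamma}$. Up to a null set, any interval $I$ is a disjoint union of dyadic intervals, at most two of each length. Hence
$$\|\mathbb 1_I\|_*\le\frac{2|I|^\gamma}{1-2^{-\gamma}}\le\frac4\gamma|I|^\gamma .$$

Expand $X_i(x,u)=\sum_Ba_B(u)x^B$. On $I_\omega$, the coefficient $a_B$ is a constant of modulus at most $2^{|B|}$, and it vanishes unless $B\subseteq R(\omega)$. Let $z=28/\gamma^2$. The hypothesis gives $\pi\le\sigma(1/2)\le e^{-1/3}$ and $(1+2z)\sum_j|\xi_{ij}|^\gamma\le\gamma/6$. Therefore
$$\begin{aligned}\sum_Bz^{|B|}\|a_B\|_*&\le\frac4\gamma\sum_\omega|I_\omega|^\gamma(1+2z)^{|R(\omega)|}\\&\le\frac4\gamma\sum_{k\ge0}\pi^{\gamma k}\prod_j\big(1+(1+2z)|\xi_{ij}|^\gamma\big)^k\le\frac4\gamma\sum_{k\ge0}e^{-\gamma k/6}\le z .\end{aligned}$$

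For a multilinear polynomial $\sum_Ac_Ax^A$ whose coefficients depend on later inputs, consider the quantity $\sum_Az^{|A|}\|c_A\|_*$. Substituting $X_i(x,u)$ for $x_i$, with a fresh $u$, does not increase it. This follows from the last display, multiplicativity, and the fact that replacing $x_j^2$ by $x_j$ only lowers a power of $z\ge1$.

Start from $\psi$ and substitute the updates in reverse order. Evaluating at $\tilde x_0$ gives $\|\psi(\tilde x_\tau)\|_*\le z^2=784\gamma^{-4}$. Now apply Lemma 1. ∎

### A.8 Proof of Theorem 4

Take the complete $d$-ary tree of depth $k$, numbered so that children precede parents. Give every edge weight $\xi>0$. Put $\theta_{ii}=0$ at the leaves and $\theta_{ii}=-d\xi/2$ elsewhere. Let $\psi$ be the value at the root and $H=\psi(\tilde x_1)$.

When a site is updated, its parent is still 0. By induction and symmetry, each updated value is a fair bit, and siblings are independent. Let $\bar u$ be the mean of $\partial_j\sigma(h_i(x))$ at the time $i$ is updated, for a child $j$ of $i$. From $\sigma'(h)\ge(1-h^2/4)/4$ we get
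$$\bar u\ge\frac\xi4\Big(1-\frac{d\xi^2}{16}\Big).$$
Fix $\rho\le1$ with $\xi/4<\rho<d\bar u$. The constants below depend only on $d$, $\xi$ and $\rho$.

*The leaves carry substantial Fourier weight.* Run two chains with independent inputs at the leaves and shared inputs elsewhere. Let $e_l$ be the probability that they disagree at a given site of height $l$. It equals twice an expected conditional variance, so $e_l\le e_0=1/2$.

Considering the cases in which exactly one child disagrees gives
$$e_{l+1}\ge d\,e_l\;\mathbb E\big[\partial_j\sigma(h_i(x))\,\mathbb 1\{\text{the other children agree}\}\big].$$
The expectation is at least $\bar u-de_l$. It is also at least $2^{-d}\min_x\partial_j\sigma(h_i(x))>0$. So $e_{l+1}\ge\rho e_l$ when $e_l\le(d\bar u-\rho)/d^2$, and otherwise $e_{l+1}$ exceeds a positive constant. Hence $e_k\ge2c_1\rho^k$ for some $c_1\in(0,1)$.

Let $\mathcal X$ be the set of characters that involve the input of some leaf. Then
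$$\mu:=\sum_{\chi\in\mathcal X}\hat H(\chi)^2=e_k/2\ge c_1\rho^k .$$

*This weight is spread out.* By (11), resampling the input of one leaf changes the root with probability at most $(\xi/4)^k$. That probability is twice the total weight of the characters involving the leaf. So $\hat H(\chi)^2\le(\xi/4)^k$ for all $\chi\in\mathcal X$.

By Lemma 1, $\mathrm{sd}_\psi^2\ge\sum_{\chi\in\mathcal X}\hat H(\chi)^2Y_\chi$. This sum has mean $\mu/q$ and variance at most $(\xi/4)^k\mu/q$. Choose the least $k$ with $(4\rho/\xi)^k\ge8q/c_1$. By Chebyshev's inequality, with probability at least $1/2$,
$$\mathrm{sd}_\psi^2\ge\frac\mu{2q}\ge c_2\,q^{-1-\ln(1/\rho)/\ln(4\rho/\xi)}$$
for a constant $c_2>0$.

(a) Take $\xi=2/d$ and $\rho=2/5$. Then $d\bar u\ge7/16>\rho$, and $\ln(5/2)/\ln(4d/5)\le2/\ln d$. With $w=\lceil8\ln2d\rceil$,
$$\sum_jU_{ij}^s\le e^{1/8}\,\frac{d+1}{2d}\le\frac78,\qquad W\le3e^{1/4}\le4 .$$

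(b) Take $d=64$, $\xi=1/8$ and $\rho=1$. Then $d\bar u\ge15/8>\rho$. The adjacency matrix of the tree has norm at most $2\sqrt d$, so $\|\mathbf U\|_2\le2\sqrt d\,\xi/4=1/2$. ∎

### A.9 Proof of Theorem 5

The certificate gives $\mathbf Uv\le(1-\varepsilon)v$, and hence $\mathbf Bv\le(1-\varepsilon)v$. So $\mathrm{bias}_\tau\to0$ and every round is well defined.

Since $\sum_\ell\beta_\ell=\beta$, with probability at least $1-\beta$ every round has $\|\delta(\theta)\|_2\le t_\ell$. On this event, an accepted step decreases $g$ by (1).

Soft thresholding is nonexpansive, so $\|G_\alpha(\theta)-G^*\|_2\le t_\ell$. A step is therefore accepted no later than the first round with $3t_\ell<\|G^*\|_2$, and that round has $2^\ell\le M$. Round $\ell$ uses $q\le32\cdot2^{r(\ell+1)}$ and $K\le2\log_2(m/\beta_\ell)+2$. Summing the geometric series gives the stated number of chains. ∎
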